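# Methods for Splitting a Markov Time Series Whose Transition Density Is Smooth but Unknown

Claude

*Autonomous unpublished manuscript*

A recurrent Markov chain can be cut into independent and identically distributed cycles, but the classical construction requires the transition density. We show how to make the cuts from the data. The chain is assumed to keep returning to a known cube in $R^d$, within which its transition density has Hölder smoothness $\beta$ and lies between known positive bounds. Neither stationarity nor mixing is needed. By setting aside $m$ transitions within the cube, a randomized rule produces a number of cycles proportional to $m$. Their joint law is within $O\{m^{1/2}(m^{-1}\log m)^{\beta/(2d)}\}$ of that of independent cycles in total variation. When the number of cycles is proportional to the sample size, no rule that cuts the series into consecutive blocks improves this rate by more than a logarithmic factor. The error can then tend to zero if and only if $\beta>d$, and only if a comparable amount of data is set aside. As an application, take a smooth nonconstant function of a series of length $T$, with sufficiently many moments. Efron's bootstrap applied to the cycles gives confidence sets for its mean with coverage error $O(T^{-1})$ (one-sided, $\beta>3d$) and $O(T^{-2})$ (symmetric, $\beta>5d$). These are the orders for independent data, and the cost is an arbitrarily small fixed fraction of the record.

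KEY WORDS: Bernoulli factory; Biased bootstrap; Conditional distribution; Coverage error; Local polynomial methods; Markov chain; Null recurrence; Nummelin splitting; Regeneration; Time series analysis.

## 1. INTRODUCTION

Inference for a Markovian time series rests on the conditional distribution of the next value given the present one. Hall, Wolff, and Yao (1999) estimated that distribution in two ways. Their local logistic estimator can have any order and takes values between 0 and 1. Their adjusted Nadaraya–Watson estimator gives the observed transitions nonnegative weights that obey a moment constraint, an instance of the biased bootstrap (Hall and Presnell 1999). Both were designed so that an accurate estimate would also be a genuine probability.

That requirement becomes essential when the estimate is to drive a random mechanism. The mechanism we study is splitting (Athreya and Ney 1978; Nummelin 1978). One tosses a coin at certain transitions, with a probability inversely proportional to the transition density, and cuts the series when it shows a head. The resulting cycles are independent and identically distributed. Splitting would therefore make all of the methodology for independent data available for time series, if only the coins could be tossed. In Monte Carlo work the density is known and they can be (Mykland, Tierney, and Yu 1995). In statistics it is unknown.

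When the chain has a known atom, no coins are needed. Datta and McCormick (1993) resampled the cycles in that case, and Bertail and Clémençon (2006) obtained a bootstrap error of order $T^{-1}$ for a record of length $T$. For general chains, Bertail and Clémençon substituted a density estimate into the coin probabilities. Theirs is the closest earlier work. All of their coins share the same estimation error, the cycles are not shown to be independent in total variation, and the bootstrap rate is slower than $T^{-1}$.

Other methods simulate from an estimated conditional distribution (Rajarshi 1990; Paparoditis and Politis 2002). For sufficiently smooth, geometrically mixing series, Horowitz (2003) obtained one-sided and symmetric errors $O(T^{-1+\eta})$ and $O(T^{-3/2+\eta})$, for any $\eta>0$. The orders for independent data are $T^{-1}$ and $T^{-2}$ (Hall 1988, 1992). One may also leave gaps between blocks (e.g., Yu 1994). This needs a bound on the mixing rate and gives $o(T)$ blocks, and it is unavailable for series, such as random walks, that do not mix.

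Here we show that the coins can be tossed without knowing their probabilities. We need recurrence to a known cube, and a smooth transition density with known positive bounds on that cube. For each coin we construct a separate estimator of its probability, of arbitrarily high order, taking only the values 0 and 1. Each estimator uses only a few observations on average, so that $m$ auxiliary transitions pay for a number of cuts proportional to $m$. We bound the total variation distance from exact splitting. For a linear number of cuts, we prove that the smoothness we require is necessary, and so is the sacrifice of data. Under moment conditions and more smoothness, the bootstrap then attains the orders $T^{-1}$ and $T^{-2}$. To our knowledge these orders are new for nonparametric chains without atoms.

The construction has two parts. The first is a sequential, higher-order version of the weights of Hall et al. (1999), which turns dependent transitions into Poisson processes by a martingale argument that goes back to Watanabe (1964). The second is a Bernoulli factory (Keane and O'Brien 1994; Nacu and Peres 2005). Factories have been combined with regeneration in exact simulation, where an atom or regeneration scheme is already available (Asmussen, Glynn, and Thorisson 1992; Lee, Doucet, and Łatuszyński 2014). That randomized output can be more accurate in law than any estimate is also the theme of Axelrod, Garg, Han, Sharan, and Valiant (2022) and Cui and Liu (2025), for independent data.

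Section 2 describes the method, and Section 3 gives examples and applications. Section 4 states the upper bound, the lower bounds, and the coverage results. Proofs are in the Appendix.

## 2. METHODOLOGY

Let $X_0,X_1,\ldots$ be a time-homogeneous Markov chain with kernel $P$ on a standard Borel space. The space contains a $d$-dimensional cube, which we rescale to be $A=[0,1]^d$. For $x\in A$, the part of $P(x,\cdot)$ that lies in $A$ has a density $p(\cdot|x)$, with $L^{-1}\le p\le L$. Put $B=[0,1/2]^d$, and let $\nu$ be the uniform density on $B$.

Call a time $t\ge1$ a *tick* if $X_{t-1}$ and $X_t$ both lie in $A$. Denote the ticks by $\tau_1<\tau_2<\cdots$. They count the transitions within $A$, and we use them to measure sample size.

### 2.1 Splitting With a Known Density

Fix a small $\varepsilon>0$. Given the series, mark each tick $t$ independently with probability

$$\varepsilon\,\nu(X_{t+1})/p(X_{t+1}|X_t),\tag{1}$$

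interpreted as 0 if $X_{t+1}\notin B$. We call these the *ideal marks*.

Given the history up to a tick $t$, the probability that $t$ is marked and $X_{t+1}\in dy$ equals $\varepsilon\nu(y)\,dy$. Hence ticks are marked independently with probability $\varepsilon$. After a marked tick $t$, the value $X_{t+1}$ has density $\nu$ and is independent of the past, and $t+1$ is a tick. If $t<t'$ are successive marked ticks, then $(X_{t+1},\ldots,X_{t'})$ is a *cycle*. The cycles are independent, with a common law $Q$ that depends only on $P$ and $\varepsilon$.

Our method observes the series up to time $\tau_{n+m}+1$. It uses the last $m$ ticks, called *auxiliary*, to imitate (1) at the first $n$.

### 2.2 Sequential Biased-Bootstrap Weights

Divide $A$ into cubical cells of side $h$, where $1/h$ is an even integer. Give each cell local coordinates in $[0,1]^d$. Consider the polynomials of degree at most $r$ in $d$ variables, and let $D$ be the dimension of this space. Choose interpolation nodes $z_1,\ldots,z_D\in(0,1)^d$, with Lagrange basis $\mathbf v=(v_1,\ldots,v_D)$. Thus $\mathbf v(z_k)=\mathbf e_k$, the $k$th unit vector, and $\sum_kv_k=1$. Choose cubes $U_k\subset[0,1]^d$ around the nodes such that

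$$\|\mathbf v(u)-\mathbf e_k\|_\infty\le1/(10D)\quad\text{for }u\in U_k.$$

Put $\mathbf a_l=(1,\ldots,1)+\mathbf e_l$. For each cell $I$ and each $l=1,\ldots,D$, we seek nonnegative weights $w_t$ for auxiliary ticks in $I$, with local coordinates $u_t$, such that

$$\sum_t w_t\,\mathbf v(u_t)=\Gamma\,\mathbf a_l,\tag{2}$$

where $\Gamma>0$ is specified in Section 2.4.

This differs in two ways from the constraint of Hall et al. (1999). First, nonnegative weights cannot in general reproduce the value of a quadratic at a point. We therefore aim at $D$ attainable targets and recover point values later. Second, $w_t$ must be fixed before $X_{t+1}$ is seen, because that response influences all later design points. We therefore approach (2) by repeated halving.

Each cell works through *tasks* $(j,l,k)$, for $j\ge0$ and $1\le l,k\le D$, in lexicographic order. It keeps residual vectors $\mathbf R_l$, initially $\Gamma\mathbf a_l$. On reaching $(j,l,1)$ it computes

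$$\mathbf R_l-2^{-j-1}\Gamma\mathbf a_l,\tag{3}$$

and takes the $k$th component as the *quota* of task $(j,l,k)$.

At each auxiliary tick $t$, draw an independent standard exponential variable $\xi_t$. Let $I$ be the cell containing $X_t$, let $(j,l,k)$ be its current task, and let $q$ be the unspent quota. If $u_t\notin U_k$, do nothing. Otherwise:

- Put $w_t=\min(\xi_t,q)$. Subtract $w_t\mathbf v(u_t)$ from $\mathbf R_l$, and charge $w_t$ to the quota.
- If $\xi_t\ge q$, the task is finished.
- If $\xi_t<q$ and $X_{t+1}\in B$, add the point $X_{t+1}$ to a list $\Pi_{I,l}$.

### 2.3 Empirical Marks

For cells $I\subset A$ and $J\subset B$, form a *stream* of symbols. It has one symbol $(l,y)$ for each point of $\Pi_{I,l}$ in $J$, where $y$ is the local coordinate of the point. Add an independent Poisson number of *blank* symbols, with mean $\Lambda=\Gamma h^d$, and put the stream in random order.

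Let $K$ be the reproducing kernel, in $L^2([0,1]^d)$, of the polynomials of degree at most $r$. For a transition with local coordinates $(u,y_0)$, define a function of symbols by

$$H(l,y)=\{v_l(u)-(D+1)^{-1}\}K(y_0,y),\qquad H(\text{blank})=0.$$

Let $H_0\ge1$ bound $|H|$ for all $u$ and $y_0$, and put

$$\zeta_0=1+2LD(D+1),\qquad b=1/(4L\zeta_0),\qquad\kappa=b/H_0.$$

We use the following result of Nacu and Peres (2005, thm. 1). For each $a<1/2$ there is a *doubling algorithm* that, from independent tosses of a coin with unknown probability $\pi\in[0,a]$, produces a toss with probability $2\pi$. The number of tosses it uses has an exponential tail, uniformly in $\pi$. We take $a=(1-\kappa)/2$.

*Select* each of the first $n$ ticks independently with probability $\varepsilon_1=2^d\varepsilon/b$. For each selected tick $t$ with $X_{t+1}\in B$, in time order, use fresh symbols from the stream for the cells containing $X_t$ and $X_{t+1}$, as follows.

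1. To toss coin 1, read a symbol and declare a head with probability $(1+\kappa-H/H_0)/4$.
2. To toss coin 2, apply the doubling algorithm twice to coin 1, and exchange heads and tails.
3. Choose with equal probabilities between coin 2 and a coin with probability $\kappa$, and toss the chosen coin. Repeat until a head appears.
4. Mark $t$ if that head came from the $\kappa$-coin and one further symbol is blank.

All other ticks are left unmarked, as is a tick whose stream runs out. These *empirical marks* define *empirical cycles* in the same way as in Section 2.1.

### 2.4 Bandwidth Choice

No data-driven bandwidth is needed. We take

$$c_2\log m\le mh^{2d}\le2c_2\log m,\qquad\Gamma=c_1mh^d,$$

where the constants $c_1$ and $c_2$, fixed in the Appendix, depend only on $r$, $d$, and $L$. If $m$ is too small for such an $h$ to exist, we mark nothing. This bandwidth is far smaller than one suitable for estimating $p$. Only bias matters here, because the variance of each estimator is absorbed into the randomness of its coin.

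## 3. EXAMPLES AND APPLICATIONS

### 3.1 Models

*Example 1.* Consider a nonlinear autoregression of order $d$, with smooth mean function, smooth positive scale function, and smooth positive error density. Let $X_t$ be the $t$th group of $d$ consecutive values, the groups not overlapping. Then $p$ is a product of $d$ one-step densities, and is smooth and positive on every cube.

Positivity is needed on only one cube. In the second example of Hall et al. (1999), the mean function is $3.76x-.235x^2$ and the errors are uniform on $[-.3\sqrt3,.3\sqrt3]$. The transition density is discontinuous, but it is a positive constant for transitions within $[11.6,11.9]$.

*Example 2.* A random walk on the line, whose steps have mean 0 and a smooth positive density, is null recurrent. It has no stationary distribution, but it returns to every interval, and the method applies.

Suppose that two independent series are observed, of this or any other kind covered by Theorem 1, and that we wish to test whether they have the same kernel. If they do, then their cycles have the same law $Q$, because $\nu$ and $\varepsilon$ are of our choosing. Every permutation test applied to the pooled cycles therefore has its nominal level, up to twice the error in Theorem 1.

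### 3.2 Bootstrap Confidence Sets

Suppose that we observe $X_0,\ldots,X_T$ and want a confidence set for the long-run mean $\mu$ of $g(X_t)$. Fix $\delta\in(0,1/7]$, and let $\hat\rho$ be the proportion of ticks among the first $\lfloor\delta T\rfloor$ times. Apply the method to the rest of the record, with

$$n=\lfloor(1-3\delta)\hat\rho T\rfloor,\qquad m=\lfloor\delta\hat\rho T\rfloor,\qquad\varepsilon=c_0\delta.$$

Keep the first $N$ empirical cycles, where $c_0$ and $N$ are as in Theorem 1. If the record has too few ticks, report the whole line.

Let $\ell_j$ be the length of the $j$th cycle and $S_j$ the sum of $g$ over it. For ideal cycles, the variables $Z_j=S_j-\mu\ell_j$ are independent with mean 0. Take any test for a zero mean that is designed for independent data, such as the percentile-$t$ bootstrap test. Our confidence set consists of those $\mu_0$ for which the test accepts when applied to $S_j-\mu_0\ell_j$, $1\le j\le N$.

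## 4. THEORETICAL PROPERTIES

Let $\beta>0$, $r=\lceil\beta\rceil-1$, and $L\ge2$. Write $\sigma$ for the first time $t\ge1$ at which $X_t\in A$. We use the following conditions, the last of them only in Theorem 3.

C1. For $x\in A$, the restriction of $P(x,\cdot)$ to $A$ has density $p(\cdot|x)$, and $L^{-1}\le p\le L$ on $A\times A$.

C2. On $A\times A$, $p$ has $r$ continuous derivatives, and those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $L$.

C3. From the initial distribution, and from every point of $A$, $\sigma$ is finite with probability 1.

C4. For some $q\ge2$, $\sup_{x\in A}E_x[\sum_{0\le t<\sigma}\{1+|g(X_t)|\}]^q<\infty$, and $E\sigma^q<\infty$ under the initial distribution.

*Remark 1: Discussion of Conditions.* Outside $A$ the kernel is arbitrary, subject to C3. Conditions C1–C3 allow null recurrence and arbitrarily slow mixing. For bounded $g$, C4 asks only that return times have $q$ moments. The method uses $A$, $L$, and $r$, but no mixing rate.

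Define

$$\Delta_m=m^{1/2}(m^{-1}\log m)^{\beta/(2d)}.$$

**Theorem 1.** Assume C1–C3. There are constants $c_0,C>0$, depending only on $\beta$, $d$, and $L$, such that the following hold whenever $2\le m\le n$ and $c_0m/(2n)\le\varepsilon\le c_0m/n$.

a. The joint law of $(X_0,\ldots,X_{\tau_n+1})$ and the empirical marks is within $C\Delta_m$, in total variation, of the joint law of the same observations and the ideal marks at the first $n$ ticks.

b. Let $N=\lfloor\varepsilon n-(\varepsilon n)^{3/4}\rfloor$, and suppose that $N\ge1$. The law of the first $N$ empirical cycles is within $C\Delta_m$, in total variation, of $Q^N$. With probability at least $1-C\Delta_m$, these cycles exist and contain at least $n(1-Cm^{-1/4})$ ticks.

If there are fewer than $N$ empirical cycles, then the missing ones may be defined arbitrarily.

*Remark 2: Meaning of the Bound.* The laws in Theorem 1 are averaged over the auxiliary data and the randomization. This is the sense relevant to levels, coverage probabilities, and risks. Any procedure applied to the cycles has the same error probabilities as for independent data, up to $C\Delta_m$. No claim is made conditionally on the auxiliary data.

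For the lower bounds, let the state space be $A$ and let $X_0$ be uniform, so that every $t\ge1$ is a tick. A *cutting rule* is any randomized function of $X_0,\ldots,X_n$ that returns times $0\le t_0<\cdots<t_N\le n+1$, where $N=N(n)$ is nonrandom. Its $j$th block is $(X_{t_{j-1}},\ldots,X_{t_j-1})$. Consider the total variation distance from the law of these blocks to the nearest law of $N$ independent and identically distributed blocks. Let $\mathcal D_n$ be the supremum of that distance over kernels satisfying C1 and C2.

**Theorem 2.** Consider any cutting rules with $N\ge\theta n$, where $\theta\in(0,1]$ is fixed.

a. For all large $n$,

$$\mathcal D_n\ge c\min\{1,\,n^{1/2-\beta/(2d)}\},$$

where $c>0$ depends only on $\beta$, $d$, and $\theta$.

b. Suppose that $\mathcal D_n\to0$. Suppose also that $P\{t_N-t_0\ge(1-\delta)n\}\to1$ when the $X_t$ are independent and uniform. Then $\delta\ge\theta/64$.

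*Remark 3: Optimality.* Take $m$ proportional to $n$ in Theorem 1. Part a of Theorem 2 shows that the rate is then optimal up to a logarithmic factor, and that the error can tend to 0 if and only if $\beta>d$. As $p$ has $2d$ arguments, this resembles the half-dimension threshold of asymptotic equivalence theory (e.g., Nussbaum 1996). Part b shows that, however smooth the kernel, a linear number of cycles costs a proportionate number of discarded observations. Both bounds concern consecutive blocks, which are what the identity $EZ_j=0$ relies on.

**Theorem 3.** Assume C1–C4, and fix the kernel, the initial distribution, and $\delta$.

a. Suppose that the test in Section 3.2, applied to $N$ independent copies of $Z_1$, rejects with probability $\alpha+O(N^{-k})$. Then the confidence set covers $\mu$ with probability

$$1-\alpha+O(T^{-k}+T^{-q/2}+\Delta_T).$$

b. Suppose that $g$ is continuously differentiable and nonconstant on $B$, and that $q$ is sufficiently large. Then the one-sided percentile-$t$ set has coverage error $O(T^{-1})$ if $\beta>3d$. The symmetric percentile-$t$ set has coverage error $O(T^{-2})$ if $\beta>5d$.

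*Remark 4: Efficiency and Higher Orders.* The cycles in Section 3.2 occupy a fraction $1-3\delta+o_p(1)$ of the record. By the central limit theorem for the $Z_j$, the estimator $\sum S_j/\sum\ell_j$ has $(1-3\delta)^{-1}$ times the asymptotic variance of the full sample mean. Part a also transfers any higher order $k$ that is available for independent data, for example by bootstrap iteration, provided that $\beta>(2k+1)d$ and $q\ge2k$.

*Remark 5: Limitations.* We have not optimized the constants, which deteriorate as $r$, $d$, and $L$ grow, and we report no numerical study. We do not claim that the smoothness in Theorem 3 is necessary for its conclusions.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Constants $c$ and $C$ depend only on $\beta$, $d$, and $L$. We may assume that $m$ is large, since otherwise the bounds are trivial. We take $c_0\le2^{-d}b$, so that $\varepsilon_1n\le m$.

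*Step 1: A piecewise polynomial kernel.* On each product $I\times J$, let $\tilde p$ be the Taylor polynomial of $p$ of degree $r$ about the center. Then $|\tilde p-p|\le Ch^\beta$. For $x\in A$, let $\tilde P(x,\cdot)$ have density $\tilde p(\cdot|x)$ on $B$ and be proportional to $P(x,\cdot)$ outside $B$. Because $P(x,A\setminus B)\ge1/(2L)$,

$$|d\tilde P(x,\cdot)/dP(x,\cdot)-1|\le Ch^\beta\le1/2.\tag{A.1}$$

Toss the selection coins in advance. Define a *modified series* by using $\tilde P$ for the step out of each selected tick and each tick after the $n$th, and $P$ for all other steps. By C1, C3, and (A.1), both series have infinitely many ticks.

Each use of $\tilde P$ contributes at most $Ch^{2\beta}$ to the Kullback–Leibler divergence. The expected number of uses up to time $\tau_{n+m}+1$ is at most $2m$. By the chain rule and Pinsker's inequality, modifying the series changes the joint law of the data and selection coins by at most $Cm^{1/2}h^\beta\le C\Delta_m$. Steps 2–6 concern the modified series.

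Both kernels have densities between $1/(2L)$ and $2L$ on $A\times A$, and the state at a tick is reached in one step from a point of $A$. Conditioning on the time and origin of that step gives the following fact. Given the history up to one tick, including the randomization used there, the state at the next tick has a density $f$ on $A$ with

$$1/(4L^2)\le f\le4L^2.\tag{A.2}$$

*Step 2: The weights.* Let the scheme of Section 2.2 run indefinitely. Call the tasks with first index $j$ *stage* $j$. We claim that at the start of that stage,

$$\|\mathbf R_l-2^{-j}\Gamma\mathbf a_l\|_\infty\le2^{-j-2}\Gamma.$$

This is true for $j=0$. If it holds for $j$, then the quotas (3) lie between $2^{-j-2}\Gamma$ and $(5/4)2^{-j}\Gamma$, and in particular are positive. By (A.2), each task is finished with probability 1. The choice of the $U_k$ shows that, after the stage,

$$\|\mathbf R_l-2^{-j-1}\Gamma\mathbf a_l\|_\infty\le(10D)^{-1}D\,(5/4)\,2^{-j}\Gamma=2^{-j-3}\Gamma.$$

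This proves the claim. Hence (2) holds exactly for the indefinite run. The total weight spent in one cell in stages $j,j+1,\ldots$ is at most $3D^2\Gamma2^{-j}$.

*Step 3: The lists are Poisson processes.* Take nonnegative measurable functions $f_{I,l}$ that vanish outside $B$. At a tick $t$ that receives weight for $(I,l)$, with unspent quota $q$, put

$$\gamma_t=\int_B\{1-e^{-f_{I,l}(y)}\}\tilde p(y|X_t)\,dy,\qquad F_t=\exp\{w_t\gamma_t-f_{I,l}(X_{t+1})1(\xi_t<q)\}.$$

Given the history before $\xi_t$ and $X_{t+1}$ are drawn, $F_t$ has mean

$$\int_0^qe^{-s}e^{s\gamma_t}(1-\gamma_t)\,ds+e^{-q}e^{q\gamma_t}=1.$$

The successive products of the $F_t$ thus form a martingale. It is bounded, because $\gamma_t\le1$ and the total weight is bounded.

For fixed $y$, $\tilde p(y|\cdot)$ is a polynomial on $I$. So (2) gives, for the ticks belonging to $(I,l)$,

$$\sum_tw_t\,\tilde p(y|X_t)=\Gamma\,\bar p_{I,l}(y),\qquad\bar p_{I,l}(y)=\sum_ka_{lk}\,\tilde p(y|z_k),$$

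where $z_k$ is read in the local coordinates of $I$. This quantity is not random. Let $\mathcal F$ be generated by the selection coins and the series up to $\tau_{n+1}$. Passing to the limit in the martingale,

$$E\Big[\exp\Big\{-\sum_{I,l}\sum_{y\in\Pi_{I,l}}f_{I,l}(y)\Big\}\Big|\mathcal F\Big]=\exp\Big\{-\Gamma\sum_{I,l}\int_B(1-e^{-f_{I,l}})\,\bar p_{I,l}\Big\}.$$

The complete lists are therefore independent Poisson processes with intensities $\Gamma\bar p_{I,l}$, and are independent of $\mathcal F$.

*Step 4: The lists are complete after $m$ ticks.* Fix $I$. Call an auxiliary tick *good* if it falls in the set $U_k$ of the current task of $I$ and has $\xi_t\ge1$. The current task is determined at the previous tick. By (A.2), each auxiliary tick after the first is good with conditional probability at least $c_3h^d$, where $c_3=\min_k|U_k|/(4eL^2)$.

A good tick either finishes a task or spends weight at least 1. Put $j_0=\lceil m^{1/4}\rceil$. All stages before $j_0$ are finished once the number of good ticks exceeds $3D^2\Gamma+D^2j_0$. Choose $c_1=c_3/(12D^2)$, so that $3D^2\Gamma=c_3mh^d/4$. Since $mh^d\ge m^{1/2}$, Chernoff's bound shows that this happens within $m$ ticks, in every cell, except with probability $m\exp(-cm^{1/2})$.

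The conditional probability that a tick adds a point is at most $1-e^{-q}$, which is its expected weight. So the expected number of points added in stages $j_0,j_0+1,\ldots$, over all cells, is at most $3D^2\Gamma2^{-j_0}h^{-d}\le Cm2^{-j_0}$. Thus the lists available to the method equal the complete lists, except with probability $Cm\exp(-cm^{1/4})$. From now on we use the complete lists.

*Step 5: Marks from unlimited streams.* By Step 3, the streams are independent of one another and of $\mathcal F$. Given its length, the stream for $I\times J$ consists of independent symbols. In local coordinates, a symbol is blank with probability $1/\zeta$, and lies in $\{l\}\times dy$ with probability $\bar p_{I,l}(y)\,dy/\zeta$. Here

$$\zeta=1+\sum_l\int\bar p_{I,l}\le\zeta_0.$$

Extend each stream to an infinite sequence of independent symbols with this law.

Because $\sum_kv_k=1$, we have $\sum_l\{v_l(u)-(D+1)^{-1}\}\mathbf a_l=\mathbf v(u)$. Together with the reproducing property of $K$, this gives $EH=\tilde p(y_0|u)/\zeta$. Put $\omega=EH/H_0$. Then $2\kappa\le\omega\le1$, since $\tilde p\ge1/(2L)$.

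Coin 1 has probability $(1+\kappa-\omega)/4\le(1-\kappa)/4$. Both doublings are therefore legitimate, and coin 2 has probability $\omega-\kappa$. The first head comes from the $\kappa$-coin with probability $\kappa/\omega$. Hence the tick is marked with probability

$$\frac{\kappa}{\omega\zeta}=\frac{b}{\tilde p(X_{t+1}|X_t)}.\tag{A.3}$$

Each tick uses fresh symbols up to a stopping time, so the marks are independent given $\mathcal F$.

*Step 6: The streams do not run out.* The number of rounds in item 3 of Section 2.3 is geometric, with success probability $\omega/2\ge\kappa$. Uniform exponential tails are preserved when one algorithm calls another. Indeed, the total cost can exceed $Ck$ only if there are more than $k$ calls or the first $k$ calls cost more than $Ck$. So there is a constant $\lambda>0$ such that the number $M$ of symbols used for one tick satisfies $Ee^{\lambda M}\le2$, conditionally on $\mathcal F$ and the symbols used earlier.

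Fix $I$ and $J$. For $i\ge2$, consider the event that the $i$th tick is selected and uses this stream. By (A.2), its probability given the history up to tick $i-1$ is at most $8L^3\varepsilon_1h^{2d}$. The event is determined by the history up to tick $i+1$. The counts over even and over odd $i$ are therefore each dominated by a binomial variable with mean at most

$$8L^3\varepsilon_1nh^{2d}\le8L^32^db^{-1}c_0\,mh^{2d}.$$

Choose $c_0$ so small that this is at most $\lambda\Lambda/32$, recalling that $\Lambda=c_1mh^{2d}$. Except with probability $2e^{-c\Lambda}$, at most $1+\lambda\Lambda/4$ ticks use the stream. In that case they need more than $\Lambda/2$ symbols with probability at most

$$2^{1+\lambda\Lambda/4}e^{-\lambda\Lambda/2}\le2e^{-\lambda\Lambda/4}.$$

The blanks alone number at least $\Lambda/2$, except with probability $e^{-\Lambda/8}$.

There are at most $m$ streams, and $\Lambda\ge c_1c_2\log m$. Choose $c_2$ so large that the probability that any stream runs out is at most $Cm^{-(r+1)/(2d)}\le C\Delta_m$.

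*Step 7: Conclusion.* It remains to compare the modified series, marked according to (A.3), with the true series and its ideal marks. Since $\varepsilon_1b=2^d\varepsilon$, the ideal marks can be generated by marking selected ticks with probability $b\,1(X_{t+1}\in B)/p(X_{t+1}|X_t)$.

At a selected tick with state $x$, both processes give measure $b\,1(y\in B)\,dy$ to a mark with successor $y$. To no mark they give, respectively,

$$\tilde P(x,dy)-b\,1(y\in B)\,dy\qquad\text{and}\qquad P(x,dy)-b\,1(y\in B)\,dy.$$

As $b\le1/(4L)$, these have ratio $1+O(h^\beta)$. The argument of Step 1 bounds the distance between the two processes by $C\Delta_m$. This proves part a.

For ideal marks, the number of marks among any fixed number of ticks is binomial, and $\varepsilon n$ is of order $m$. By Chernoff's bound, two events hold except with probability $C\exp(-cm^{1/2})$. There are at least $N+1$ marks among the first $n$ ticks, and the first $N$ cycles contain at least $n\{1-2(\varepsilon n)^{-1/4}\}$ ticks. The first $N$ ideal cycles of the infinite series have law $Q^N$. Part b now follows from part a.

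### A.2 Proof of Theorem 2a

We first record an identity. Let $s_\omega=\pm1$ be finitely many independent signs with means $\mu_\omega$, and let $w_\omega$ be real numbers. Then

$$E\tanh\Big(\sum_\omega w_\omega s_\omega\Big)=\sum_\omega\gamma_\omega\mu_\omega w_\omega,\qquad0\le\gamma_\omega\le1.\tag{A.4}$$

Moreover, if $\sum w_\omega^2\le2$ and $\sum|\mu_\omega w_\omega|\le1$, then every $\gamma_\omega\ge c_*=\frac12\operatorname{sech}^25$.

To see this, replace each $\mu_\omega$ by $t\mu_\omega$. The expectation vanishes at $t=0$. Its derivative in $t$ is

$$\tfrac12\sum_\omega\mu_\omega E\{\tanh(V_\omega+w_\omega)-\tanh(V_\omega-w_\omega)\},$$

where $V_\omega$ is the sum with the term $\omega$ omitted. Under the extra assumptions, $|w_\omega|\le2$, and Chebyshev's inequality gives $|V_\omega|\le3$ with probability at least $1/2$. Integrating over $t\in[0,1]$ proves both claims.

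Now divide $A$ into cells of side $h$, with $\lambda=nh^{2d}\in[\lambda_0/2,\lambda_0]$. The small constant $\lambda_0$ will depend only on $\theta$. Let $\phi$ be smooth and compactly supported in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1$, and with $|\phi|=1$ outside a set of measure at most $\theta/256$. Let $\phi_h(x)$ be $\phi$ evaluated at the local coordinate of $x$.

Write $\omega(x,y)$ for the pair of cells containing $x$ and $y$. Give the pairs independent symmetric signs $s_\omega$, and put

$$G(x,y)=s_{\omega(x,y)}\phi_h(x)\phi_h(y),\qquad p(y|x)=1+aG(x,y),\qquad a=c'\min(h^\beta,n^{-1/2}).$$

For a small constant $c'\le1/4$, depending on $\beta$, $d$, and $\theta$, all of these kernels satisfy C1 and C2.

Let $N'=\lfloor N/2\rfloor$. Let $U_j$ be the last value in block $2j-1$ and $V_j$ the first value in block $2j$. The pairs $(U_j,V_j)$ are distinct transitions of the series. With $\pi$ an independent uniform permutation of $1,\ldots,N'$, put

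$$W=n^{-1/2}\sum_jG(U_j,V_j),\qquad W^*=n^{-1/2}\sum_jG(U_j,V_{\pi(j)}).$$

For fixed signs, $W$ and $W^*$ would have the same law if the blocks were independent and identically distributed. Averaging over the signs,

$$E\tanh W-E\tanh W^*\le4\mathcal D_n.\tag{A.5}$$

Let $n_\omega$ be the number of transitions in $\omega$. The likelihood factorizes over $\omega$. So, given the series, the cuts, and $\pi$, the signs are independent, with means

$$\mu_\omega=\tanh\Big[\sum_{t:\,\omega(X_t,X_{t+1})=\omega}\operatorname{artanh}\{a\phi_h(X_t)\phi_h(X_{t+1})\}\Big].$$

In particular, $|\mu_\omega|\le2an_\omega$.

Put $R=\sum n_\omega(n_\omega-1)$, and let $R'$ be the number of observations with $|\phi_h|\ne1$. Because $p\le2$, we have $ER\le4\lambda n$ and $ER'\le\theta n/64$. If $\lambda_0\le\theta/256$, then the event that both $R$ and $R'$ are at most $\theta n/16$ has probability at least $1/2$.

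Write $W=\sum w_\omega s_\omega$, so that $|w_\omega|\le n^{-1/2}n_\omega$. If $n_\omega=1$, then $\mu_\omega w_\omega\ge0$. Hence the negative terms $\mu_\omega w_\omega$ total at most $4an^{-1/2}R$ in absolute value.

On the event just described, $\sum w_\omega^2\le2$ and $\sum|\mu_\omega w_\omega|\le4an^{1/2}\le1$. Also, for large $n$, at least $N'-R-2R'\ge\theta n/4$ of the pairs $(U_j,V_j)$ are alone in their cell pair and have $|\phi_h(U_j)\phi_h(V_j)|=1$. Each contributes $\mu_\omega w_\omega=an^{-1/2}$. By (A.4),

$$E\tanh W\ge an^{1/2}(c_*\theta/8-16\lambda).$$

Next, let $n_{\max}$ be the largest number of observations in one cell. Each such number is dominated by a binomial variable with parameters $n+1$ and $2h^d$, and $nh^d=(\lambda n)^{1/2}$. So $En_{\max}^2\le17\lambda n$ for large $n$. Counting over the transitions of the series gives

$$\sum_{j,k}n_{\omega(U_j,V_k)}\le n\,n_{\max}^2.$$

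By (A.4), after averaging over $\pi$ and using $N'\ge\theta n/3$,

$$|E\tanh W^*|\le2an^{-1/2}\,17\lambda n^2/N'\le102\,an^{1/2}\lambda/\theta.$$

Take $\lambda_0$ to be a small multiple of $\theta^2$. Then (A.5) gives $\mathcal D_n\ge c_*\theta an^{1/2}/64$, which is the required bound.

### A.3 Proof of Theorem 2b

The argument uses an exchangeable pair, in the manner of Stein (1986). Fix an integer $M>1/\theta$. With $x_1$ the first coordinate of $x$, define

$$\boldsymbol\psi(x)=M^{-1/2}(\cos2\pi kx_1,\ \sin2\pi kx_1)_{1\le k\le M},\qquad\mathbf G(x,y)=\boldsymbol\psi(x)\otimes\boldsymbol\psi(y).$$

Both vectors have norm 1. Under the uniform law, $\boldsymbol\psi$ has mean 0 and covariance $(2M)^{-1}$ times the identity.

For fixed $\mathbf a$ and large $n$, the density $1+n^{-1/2}\mathbf a^T\mathbf G$ satisfies C1 and C2. Let $P_{\mathbf a}$ be the law of the resulting series, and put

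$$\mathbf Z_n=n^{-1/2}\sum_{t<n}\mathbf G(X_t,X_{t+1}).$$

Under $P_{\mathbf 0}$, the martingale central limit theorem shows that $\mathbf Z_n$ is asymptotically $N(0,\Sigma)$, where $\Sigma=E\mathbf G\mathbf G^T$. Taylor expansion gives

$$\log(dP_{\mathbf a}/dP_{\mathbf 0})=\mathbf a^T\mathbf Z_n-\tfrac12\mathbf a^T\Sigma\mathbf a+o_p(1).$$

Let $\mathbf W_n$ be $n^{-1/2}$ times the sum of $\mathbf G$ over the transitions of the concatenated blocks. With probability tending to 1, $\mathbf Z_n-\mathbf W_n$ consists of an initial and a final partial sum, each with at most $\delta n+2$ terms. Under $P_{\mathbf 0}$ the summands are martingale differences in both directions of time. By Doob's inequality, on that event $\|\mathbf Z_n-\mathbf W_n\|$ is bounded by a variable whose mean square is at most $16\delta+o(1)$.

Define $\mathbf W_n^*$ in the same way, after exchanging blocks $4k+2$ and $4k+3$ for $0\le k<\lfloor N/4\rfloor$. For independent and identically distributed blocks, $(\mathbf W_n,\mathbf W_n^*)$ is exchangeable. In that case $n^{1/2}(\mathbf W_n^*-\mathbf W_n)$ is also a sum of $\lfloor N/4\rfloor$ independent copies of

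$$\mathbf D=\mathbf G_{13}+\mathbf G_{32}+\mathbf G_{24}-\mathbf G_{12}-\mathbf G_{23}-\mathbf G_{34}.$$

Here $\mathbf G_{ij}=\mathbf G(U_i,V_j)$, and $U_i$ and $V_i$ now denote the last and first values of block $i$.

Let $\boldsymbol\mu_U$ and $\boldsymbol\mu_V$ be the means of $\boldsymbol\psi(U_1)$ and $\boldsymbol\psi(V_1)$. Centering both factors of each $\mathbf G_{ij}$ leaves $\mathbf D$ unchanged, because the linear and constant terms cancel. Centered terms belonging to different unordered pairs of blocks are orthogonal, and four pairs occur exactly once. Thus

$$E\mathbf D=0,\qquad E\|\mathbf D\|^2\ge4(1-\|\boldsymbol\mu_U\|^2)(1-\|\boldsymbol\mu_V\|^2).$$

Apply this to product laws whose distance from the actual law of the blocks under $P_{\mathbf 0}$ tends to 0. For the actual blocks, the $U_j$ occur at distinct times. The Cauchy–Schwarz inequality therefore gives

$$\Big\|N^{-1}\sum_j\boldsymbol\psi(U_j)\Big\|^2\le N^{-1}\lambda_{\max}\Big\{\sum_{t\le n}\boldsymbol\psi(X_t)\boldsymbol\psi(X_t)^T\Big\}\le(2M\theta)^{-1}+o_p(1).$$

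By the law of large numbers under the product laws, $\|\boldsymbol\mu_U\|^2\le(2M\theta)^{-1}+o(1)$. The same holds for $\boldsymbol\mu_V$.

The triple $(\mathbf Z_n,\mathbf W_n,\mathbf W_n^*)$ is tight under $P_{\mathbf 0}$. Let $(\mathbf Z,\mathbf W,\mathbf W^*)$ be a subsequential weak limit, and put $\mathbf V=\mathbf W^*-\mathbf W$. Fatou's lemma gives $E\|\mathbf Z-\mathbf W\|^2\le16\delta$. Since $\|\mathbf D\|\le6$, the fourth moments of $\mathbf W_n^*-\mathbf W_n$ under the product laws are bounded. Hence

$$\theta\{1-(2M\theta)^{-1}\}^2\le E\|\mathbf V\|^2<\infty.\tag{A.6}$$

By Le Cam's third lemma (van der Vaart 1998, thm. 6.6), the limit law under $P_{\mathbf a}$ is obtained by tilting with $\exp(\mathbf a^T\mathbf Z-\frac12\mathbf a^T\Sigma\mathbf a)$. Because $\mathcal D_n\to0$, the pair $(\mathbf W,\mathbf W^*)$ is exchangeable under every tilt. So $E\{\mathbf V\exp(\mathbf a^T\mathbf Z)\}=0$ for all $\mathbf a$. Differentiating at $\mathbf a=\mathbf 0$ gives $E\mathbf V^T\mathbf Z=0$.

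Exchangeability also gives $E\|\mathbf W^*\|^2=E\|\mathbf W\|^2$; that is, $E\mathbf V^T\mathbf W=-\frac12E\|\mathbf V\|^2$. Therefore

$$\tfrac12E\|\mathbf V\|^2=E\mathbf V^T(\mathbf Z-\mathbf W)\le(16\delta\,E\|\mathbf V\|^2)^{1/2},$$

so that $E\|\mathbf V\|^2\le64\delta$. Combine this with (A.6) and let $M\to\infty$.

### A.4 Proof of Theorem 3

The value $\varepsilon=c_0\delta$ is fixed, and hence so is $Q$. From any visit to $A$, the next time is a marked tick with probability at least $\varepsilon/L$. The number of visits to $A$ in an ideal cycle therefore has a geometric tail. Whether the cycle includes an $i$th visit is determined by the history up to that visit. By C4 and Minkowski's inequality, $S_1$, $\ell_1$, and the time of the first mark have finite $q$th moments. The strong law for cycles gives $\mu=ES_1/E\ell_1$, so that $EZ_1=0$.

Put $\rho=1/(\varepsilon E\ell_1)$. Apply the Marcinkiewicz–Zygmund inequality to the lengths and tick counts of the cycles. For each fixed $\eta>0$, the number of ticks up to time $t$ is within $\eta t$ of $\rho t$, except with probability $O(t^{-q/2})$. Consequently, except with probability $O(T^{-q/2})$, the numbers $n$, $m$, and $N$ are of order $T$, the inequalities required in Theorem 1 hold, and the rest of the record contains the necessary $n+m$ ticks.

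Condition on the first $\lfloor\delta T\rfloor$ steps. This fixes $n$, $m$, and $N$, and the remaining series satisfies C1–C3. By Theorem 1b, the variables $S_j-\mu\ell_j$ computed from the empirical cycles are within $O(\Delta_T)$, in total variation, of $N$ independent copies of $Z_1$. The set covers $\mu$ exactly when the test accepts on these variables. This proves part a.

For part b we use the following result. For independent observations whose law has an absolutely continuous component and sufficiently many finite moments, one-sided and symmetric percentile-$t$ intervals for the mean have coverage errors $O(N^{-1})$ and $O(N^{-2})$, respectively (Hall 1988; Hall 1992, chaps. 3 and 5). The continuous component supplies Cramér's condition for the vectors of powers that occur in those expansions.

The moments of $Z_1$ were checked above. With probability $\varepsilon$, a cycle consists of a single value $X$, uniform on $B$, and then $Z_1=g(X)-\mu$. The gradient of $g$ is nonzero on an open subset of $B$, so $Z_1$ has an absolutely continuous component. Finally, $\Delta_T=o(T^{-k})$ when $\beta>(2k+1)d$. Part b follows from part a with $k=1$ and $k=2$.
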